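# Optimal Variance Reduction for Wasserstein Distributionally Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein distributionally robust supervised learning (WDRSL) protects a model against distribution shift by letting an adversary move the training data. Yu, Lin, Mazumdar and Jordan proposed solving it as a smooth finite-sum min-max problem with variance reduction. We determine how fast any first-order method can be when the loss is smooth, convex in the model and concave in the features. Consider $n$ samples, smoothness $L$, models of norm at most $D$, and a $p$-Wasserstein ball of radius $\delta$. Up to logarithmic factors, the number of gradient evaluations necessary and sufficient to reach duality gap $\epsilon$ is

$$
\mathcal N=n+\sqrt{\frac{nLD^2}{\epsilon}}+n\sqrt{\frac{L\delta^2}{\epsilon}}+\frac{\sqrt n\,LD\delta}{\epsilon}+n^{\frac{4-\bar p}{2+\bar p}}\Big(\frac{LD\delta}{\epsilon}\Big)^{\frac{2\bar p}{2+\bar p}},\qquad \bar p=\min\{p,2\}.\tag{1}
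$$

This holds for every $p\in[1,\infty]$ and every accuracy. The first two terms are the cost of empirical risk minimization, and the rest is the price of robustness. That price does not depend on $p$ for $p\ge2$ and can be polynomially larger for $p<2$.

## 1 Introduction

A model trained by empirical risk minimization (ERM) can fail when the data change after training. WDRSL responds by minimizing the worst expected loss over a Wasserstein ball around the empirical distribution. Whether this is affordable on large datasets depends on how much more it costs than ERM.

Yu et al. (2021) approached this question through min-max optimization. For generalized linear losses, they wrote WDRSL as a smooth convex-concave finite sum in which every sample owns a dual variable, and they applied variance reduction and random reshuffling. Their bounds depend on the initial distance to a saddle point. That distance includes all $n$ dual variables, so its square can be of order $n$. The same effect cancels the gain of later general-purpose variance-reduced methods. It has therefore remained unclear how much variance reduction can achieve when the adversary grows with the dataset.

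We answer this question for smooth losses that are concave in the features and are accessed only through values and gradients. In this setting, each sample's worst case must itself be found by optimization, and all samples compete for one transport budget.

**Contributions.**

1. We give an algorithm that reaches duality gap $\epsilon$ with $\tilde O(\mathcal N)$ gradient evaluations (Theorem 4.3). The cost of attacking the samples is added to the cost of training rather than multiplied by it. At high accuracy, this improves the general finite-sum min-max bounds by a factor $\sqrt n$ for $p\ge2$ and by a factor $n$ for $p=1$.
2. We prove that randomized algorithms need $\Omega(\mathcal N)$ evaluations, with no linear-span assumption (Theorem 4.6).
3. We identify when robustness is computationally free (Corollary 4.7). At radius $D/\sqrt n$ and accuracy $LD^2/n$, ERM and 2-Wasserstein learning both take $\tilde\Theta(1)$ passes over the data, whereas 1-Wasserstein learning takes $\tilde\Theta(n^{1/3})$.

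**Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents the reformulation, the algorithm and the lower bound. Section 5 concludes, and the appendices contain the proofs.

**Notation.** The norm $\|\cdot\|$ is Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\operatorname{prox}_h(z)=\arg\min_x\{h(x)+\frac12\|x-z\|^2\}$, $B_\psi$ for the Bregman divergence of $\psi$, and $E=LD\delta/\epsilon$. With $f_i$ as in Section 3, $\tilde O$ hides a fixed power of $\log\Xi$, where

$$
\Xi=2+n+p+\frac D\delta+\frac\delta D+\frac{L\delta^2}\epsilon+\frac\epsilon{L\delta^2}+\frac{\max_i\|\nabla f_i(0,0)\|}{L\delta}.
$$

The summand $p$ is dropped if $p=\infty$. No bound depends on the dimensions.

## 2 Related Work

First-order methods for WDRSL have been developed for linear models (Li et al., 2019; Blanchet et al., 2022) and for a penalized problem with a strongly concave inner maximization (Sinha et al., 2018). Chen et al. (2026) design oracle-based methods for optimal transport ambiguity sets. For CVaR and $\chi^2$ ambiguity sets, Levy et al. (2020) give upper and lower complexity bounds. We know of no matching bounds for smooth finite-sum WDRSL.

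**Variance reduction.** The complexity of smooth convex ERM is $\tilde\Theta(n+\sqrt{nLD^2/\epsilon})$ (Woodworth and Srebro, 2016). For convex-concave finite sums on domains of radii $R_x,R_y$, the optimal leading term under average smoothness is $\sqrt nLR_xR_y/\epsilon$ (Alacaoglu and Malitsky, 2022; Luo et al., 2021; Han et al., 2021). In WDRSL, $R_y=n^{1/\bar p}\delta$, so this term equals $nE$ for $p\ge2$ and $n^{3/2}E$ for $p=1$. Per-sample dual variables have been exploited when the coupling is linear in them (Zhang and Xiao, 2017; Mehta et al., 2025), which we do not assume.

Our inner stochastic step is the decoupling method of Mishchenko and Richtárik (2019), an extension of Point-SAGA (Defazio, 2016). We sample in proportion to square roots of smoothness constants, as in Jin et al. (2022).

**Ball acceleration.** The closest result is that of Carmon et al. (2021). Building on Carmon et al. (2020), they minimize the maximum of $n$ Lipschitz, $O(1/\epsilon)$-smooth convex functions with $\tilde\Theta(n\epsilon^{-2/3}+\sqrt n\epsilon^{-1})$ queries. We borrow their use of small balls on which sampling weights are stable, and their random assignment of the links of a hard chain to components. Their oracle evaluates each function directly. Ours must pay for an inner maximization, and solving it anew at every call would multiply the bound by its cost.

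Our outer loop is a min-max version of the contracting proximal method of Doikov and Nesterov (2020). Karmarkar et al. (2025) also charge local subproblems to the movement of proximal iterates. The denominator $3p^*-2$ in our exponent $2p/(2+p)=2p^*/(3p^*-2)$, where $p^*$ is conjugate to $p$, is familiar from $\ell_{p^*}$ regression (Adil et al., 2019).

## 3 Preliminaries

**WDRSL.** Let $\widehat{\mathbb P}_n$ be the empirical distribution of $(\hat x_i,\hat y_i)$, $i\in[n]$, with features in a closed convex set $\mathcal X\subseteq\mathbb R^m$. The adversary moves features and leaves labels unchanged.

**Definition 3.1 (Wasserstein ball).** The set $\mathbb B^p_\delta$ consists of the laws of pairs $(x,y)$, $x\in\mathcal X$, that can be coupled with $(\hat x,\hat y)\sim\widehat{\mathbb P}_n$ so that $y=\hat y$ and $\|x-\hat x\|$ has $L^p$ norm at most $\delta$.

The learning problem is

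$$
\min_{\beta\in\mathcal B}R(\beta),\qquad R(\beta)=\sup_{\mathbb P\in\mathbb B^p_\delta}\mathbb E^{\mathbb P}[\ell(\beta;x,y)].
$$

Write $f_i(\beta,w)=\ell(\beta;\hat x_i+w,\hat y_i)$.

**Assumption 3.2.** The set $\mathcal B\subseteq\mathbb R^d$ is closed and convex, contains $0$, and lies in $\{\|\beta\|\le D\}$. Each $f_i$ is $L$-smooth on $\mathbb R^d\times\mathbb R^m$, convex in $\beta$ and concave in $w$.

**Oracle.** A query $(i,\beta,w)$ returns $f_i(\beta,w)$ and $\nabla f_i(\beta,w)$. The sets $\mathcal B,\mathcal X$ and the parameters are known. We count only queries.

## 4 Main Results

### 4.1 WDRSL as Min-max Optimization with One Adversary per Sample

Let $\mathcal U_i=\mathcal X-\hat x_i$, and define

$$
f(\beta,w)=\frac1n\sum_{i=1}^nf_i(\beta,w_i),\qquad 
\mathcal U=\Big\{w\in\prod_i\mathcal U_i:\ \frac1n\sum_i\|w_i\|^p\le\delta^p\Big\}.
$$

For $p=\infty$ the constraint is $\max_i\|w_i\|\le\delta$. The following reformulation is standard (see Mohajerin Esfahani and Kuhn, 2018, for $p=1$).

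**Proposition 4.1.** *Under Assumption 3.2, $R(\beta)=\max_{w\in\mathcal U}f(\beta,w)$.*

**Definition 4.2.** A point $\hat\beta\in\mathcal B$ is an *$\epsilon$-optimal model* if $R(\hat\beta)-\min_{\mathcal B}R\le\epsilon$. A pair $(\hat\beta,\hat w)\in\mathcal B\times\mathcal U$ is an *$\epsilon$-saddle point* if

$$
\Delta(\hat\beta,\hat w)=\max_{w\in\mathcal U}f(\hat\beta,w)-\min_{\beta\in\mathcal B}f(\beta,\hat w)\le\epsilon .
$$

An $\epsilon$-saddle point provides an $\epsilon$-optimal model and a nearly least favorable distribution.

Generalized linear losses are not concave in the features. However, their reformulation by Yu et al. (2021), with the primal variables confined to a ball, is an instance of this min-max problem with $m=1$ and $p=\infty$.

### 4.2 Ball Acceleration Meets Variance Reduction

**Theorem 4.3.** *Under Assumption 3.2, for every $p\in[1,\infty]$ and $\epsilon>0$, Algorithm 1 returns an $\epsilon$-saddle point with probability at least $0.99$ using $\tilde O(\mathcal N)$ queries.*

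Rescale the variables and the loss so that $L=\delta=1$. Define

$$
s=\min\Big\{2,\max\Big\{p,1+\frac1{\log(en)}\Big\}\Big\},\qquad q=\frac1{s-1}\in[1,\log(en)],
$$

and let $\varphi(v)=\|v\|^s$ and $\psi(v_1,\dots,v_n)=\frac1n\sum_i\varphi(v_i)$.

> **Algorithm 1.** Contracted Proximal Ascent with Variance Reduction
>
> **Initialization:** $T=\lceil\sqrt{8/\epsilon}\rceil$, $A_t=t(t+1)/2$, $b=\epsilon A_T/4$, $\beta^0=0$, $v^0=w^0=0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $\tau_t=t/A_t$ and $\nu_t=b/A_t$.
> 2. Starting from $\beta^{t-1}$, use Lemmas B.2 and B.6 to compute the saddle point $(\beta^t,v^t)$ of
> $$\min_{\beta\in\mathcal B}\max_{v\in\mathcal U}\ f\big(\beta,(1-\tau_t)w^{t-1}+\tau_tv\big)+\frac{\nu_t}{2D^2}\|\beta\|^2-\nu_tB_\psi(v,v^{t-1}).\tag{2}$$
> 3. Set $w^t=(1-\tau_t)w^{t-1}+\tau_tv^t$.
>
> **Output:** $\bar\beta=A_T^{-1}\sum_tt\beta^t$ and $w^T$.

**Remark 4.4.** Three facts drive the analysis.

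- The contraction in (2) makes a sample's response cheap to compute unless that sample moves far.
- The learner's total squared movement over all $T$ subproblems is $O(D^2)$. Few small balls therefore suffice to follow it.
- The problem on each ball costs only $\tilde O(n)$ queries. A stochastic iterate can provoke large and expensive responses, but the Lyapunov function that proves convergence also bounds their expected cost.

**Remark 4.5.** For $p\ge2$ and $\epsilon\ge L\delta^2$, concavity is not needed to find an $\epsilon$-optimal model. Subtracting $\frac L2\|w\|^2$ from each $f_i$ makes it concave in $w$, and changes the value of any admissible coupling by at most $L\delta^2/2$.

### 4.3 Hidden Chains Meet the Transport Budget

We consider arbitrary randomized algorithms whose queries have norm at most some $R_{\max}$. This number may depend on everything except $d$ and $m$. Algorithm 1 belongs to this class.

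**Theorem 4.6.** *There is a universal constant $c>0$ with the following property. For all $n,L,D,\delta,\epsilon,R_{\max}$, all $p\in[1,\infty]$ and all sufficiently large $d,m$:*

*(a) An algorithm that finds an $\epsilon$-saddle point with probability at least $1/2$ on every instance satisfying Assumption 3.2 needs $c\mathcal N$ queries in the worst case.*

*(b) The same bound holds for finding only an $\epsilon$-optimal model if $\epsilon\le LD\delta/(300\sqrt n)$. For larger $\epsilon$, it holds with the third term of (1) omitted.*

The last term of (1) arises because an adversary with $p<2$ gains by concentrating its budget. A few samples can then each hold one link of a hard chain, and locating each link takes a constant fraction of a pass.

At $\epsilon=LD^2/n$ the third and fourth terms of (1) coincide, so the two theorems give the following.

**Corollary 4.7.** *The number of passes (queries divided by $n$) needed to find an $(LD^2/n)$-optimal model is*

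$$
\tilde\Theta\Big(1+\frac{\sqrt n\,\delta}D+\Big(\frac{n^{1/\bar p}\delta}D\Big)^{2\bar p/(2+\bar p)}\Big).
$$

*Thus, up to logarithmic factors, robustness is free at this accuracy exactly when $\delta\lesssim Dn^{-1/\bar p}$. At $\delta=D/\sqrt n$, the number of passes is $\tilde\Theta(n^{(2-\bar p)/(2+\bar p)})$.*

## 5 Conclusions

We have determined, up to logarithms, the dimension-free query complexity of smooth convex-concave WDRSL for every Wasserstein order. Variance reduction remains effective with one adversary per sample, and the order $p$ determines how effective it is.

Our algorithm is nested and we have not implemented it, so a practical method with the same guarantee is still needed. The result does not cover piecewise concave losses or label transport. It also leaves open the necessity of the third term of (1) when only a model of low accuracy is required.

## A Postponed Proofs in Subsection 4.1

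*Proof of Proposition 4.1.* An admissible coupling gives each sample a random displacement $\xi_i\in\mathcal U_i$. Put $w_i=\mathbb E\xi_i$. Jensen's inequality gives $w\in\mathcal U$ and $\mathbb Ef_i(\beta,\xi_i)\le f_i(\beta,w_i)$. Conversely, every $w\in\mathcal U$ defines an admissible coupling. ∎

## B Postponed Proofs in Subsection 4.2

Throughout, $L=\delta=1$. We use three elementary facts.

First, $b\ge\epsilon T^2/8\ge1$.

Second, $\psi\le3$ on $\mathcal U$. If $s\le p$ this is Jensen's inequality. Otherwise $\|v_i\|\le n$ gives $\psi\le n^{s-p}\le e$.

Third, $\nabla^2\varphi(v)\succeq q^{-1}\|v\|^{s-2}I$ for $v\ne0$, and hence

$$
\langle\nabla\varphi(v)-\nabla\varphi(v'),v-v'\rangle\ge q^{-1}\max\{\|v\|,\|v'\|\}^{s-2}\|v-v'\|^2.\tag{3}
$$

**Precision.** Call a number *moderate* if it is at most $\exp(\operatorname{polylog}\Xi)$. Call it *negligible* if it can be made smaller than the reciprocal of any prescribed moderate number. To *compute* a point means to return a feasible point at negligible distance from it, except with negligible probability. This precision will cost only polylogarithmic factors.

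All iteration counts, Lipschitz constants on the sets in use, and inverse strong convexity moduli below are moderate. The subroutines are nested to a fixed depth, so their tolerances can be chosen from the outside in. The proofs show that errors do not compound, and a union bound covers all failures. The algorithm is stopped if it exceeds its query budget.

### B.1 Technical Lemmas

**Lemma B.1.** *Algorithm 1 satisfies $\Delta(\bar\beta,w^T)\le\epsilon$ and $\sum_t\|\beta^t-\beta^{t-1}\|^2\le8D^2$.*

*Proof.* Suppose first that (2) is solved exactly. Fix $w\in\mathcal U$ and let $g=\nabla_wf(\beta^t,w^t)$. Concavity, followed by the optimality condition for $v^t$, gives

$$
\begin{aligned}
A_{t-1}f(\beta^t,w^{t-1})+tf(\beta^t,w)-A_tf(\beta^t,w^t)&\le t\langle g,w-v^t\rangle\\
&\le b\,[B_\psi(w,v^{t-1})-B_\psi(w,v^t)].
\end{aligned}
$$

For each $t\ge0$, the point $\beta^t$ minimizes $Q_t=A_tf(\cdot,w^t)+\frac b{2D^2}\|\cdot\|^2$ on $\mathcal B$. Strong convexity of $Q_{t-1}$ therefore yields

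$$
tf(\beta^t,w)+\frac b{2D^2}\|\beta^t-\beta^{t-1}\|^2\le Q_t(\beta^t)-Q_{t-1}(\beta^{t-1})+b\,[B_\psi(w,v^{t-1})-B_\psi(w,v^t)].
$$

Sum over $t$. Use convexity in $\beta$, the bound $Q_T(\beta^T)\le A_T\min_{\mathcal B}f(\cdot,w^T)+b/2$, and $B_\psi(w,0)=\psi(w)\le3$. Maximizing over $w$ gives

$$
A_T\Delta(\bar\beta,w^T)+\frac b{2D^2}\sum_t\|\beta^t-\beta^{t-1}\|^2\le\frac{7b}2 .
$$

The argument uses only the first-order optimality conditions of (2). Computed points satisfy them up to negligible additive errors, since $\nabla f$ is Lipschitz and $\nabla\psi$ is Hölder with exponent $1/q$. The right side is then at most $4b=\epsilon A_T$. Both terms on the left are nonnegative, and the claims follow. ∎

Now fix $t$, write $\tau=\tau_t$, and set

$$
F_i(\beta,v)=f_i\big(\beta,(1-\tau)w_i^{t-1}+\tau v\big)+\nu_t\langle\nabla\varphi(v_i^{t-1}),v\rangle .
$$

The gradient $\nabla_\beta F_i$ is $1$-Lipschitz in $\beta$ and $\tau$-Lipschitz in $v$. The gradient $\nabla_vF_i$ is $\tau$-Lipschitz in $\beta$ and $\tau^2$-Lipschitz in $v$. For all $\nu\ge\nu_t$,

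$$
\tau^2/\nu\le2/b,\qquad \tau/\nu\le T/b.\tag{4}
$$

Up to a constant, (2) is the minimization over $\mathcal B$ of

$$
\Phi(\beta)=\frac{\nu_t}{2D^2}\|\beta\|^2+\max_{v\in\mathcal U}\Big\{\frac1n\sum_iF_i(\beta,v_i)-\nu_t\psi(v)\Big\}.
$$

This function is $\mu$-strongly convex with $\mu=\epsilon/(4D^2)$. For a parameter $\rho\ge1$ chosen in Section B.2, put

$$
r=\frac{b\rho^{s-1}}{4qT},\qquad\Lambda_0=\frac{1+\rho^{2-s}/b}n .
$$

A *local problem* asks for the minimizer of $\Phi+\frac\Lambda2\|\cdot-c\|^2$ over $\mathcal C$, together with the corresponding maximizer $v$. Here $c\in\mathcal B$, $\Lambda\ge\Lambda_0$ is moderate, and $\mathcal C\subseteq\mathcal B$ is a known closed convex set of diameter at most $2r$.

**Lemma B.2.** *Let $K\ge2$ satisfy $K^2\mu\ge32\Lambda_0$. Given a point of $\mathcal B$ at distance $R_0$ from the minimizer $x^\star$ of $\Phi$, the saddle point of (2) can be computed by solving $\tilde O(K+R_0^2/(Kr)^2)$ local problems.*

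*Proof.* Let $x_0=z_0$ be the given point. Take $a_0>0$ negligible, with moderate inverse, and set $a_{k+1}=a_k/(1-1/K)$. Iterate

$$
z_{k+1}=\arg\min_{z\in\mathcal B}\Big\{a_{k+1}\Phi\Big(x_k+\frac{z-x_k}K\Big)+\frac12\|z-z_k\|^2\Big\},\qquad x_{k+1}=x_k+\frac{z_{k+1}-x_k}K,
$$

until $a_k\ge16/\mu$. This takes $\tilde O(K)$ steps, and $a_k\le32/\mu$ throughout.

Let $\mathcal E_k=a_k(\Phi(x_k)-\Phi(x^\star))+\frac12\|z_k-x^\star\|^2$. Compare $z_{k+1}$ with $z=x^\star$ in the $1$-strongly convex subproblem and use convexity of $\Phi$. This gives

$$
\mathcal E_{k+1}+\tfrac12\|z_{k+1}-z_k\|^2\le\mathcal E_k .
$$

An inexact $z_{k+1}$ adds a negligible term. Up to such terms, the last $x_k$ is within $R_0/4$ of $x^\star$, and $\sum_k\|z_{k+1}-z_k\|^2\le R_0^2$.

To implement a step, let $c_k=x_k+(z_k-x_k)/K$ and $\Lambda=K^2/a_{k+1}\ge\Lambda_0$. Then $x_{k+1}$ minimizes $\Phi+\frac\Lambda2\|\cdot-c_k\|^2$ on $\mathcal B_k=x_k+(\mathcal B-x_k)/K$. Starting from $y_0=c_k$, let $y_{j+1}$ minimize this function on $\mathcal B_k\cap\{y:\|y-y_j\|\le r\}$, which is a local problem. Stop when $\|y_{j+1}-y_j\|\le r/2$. The ball constraint is then inactive, so $y_{j+1}=x_{k+1}$.

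We have $\langle y_j-y_{j+1},x_{k+1}-y_{j+1}\rangle\le0$. Otherwise a short move from $y_{j+1}$ toward $x_{k+1}$ would stay feasible and lower the objective. Thus every nonfinal move reduces the squared distance to $x_{k+1}$ by at least $r^2/4$, or $r^2/5$ allowing for errors. Since $x_{k+1}-c_k=(z_{k+1}-z_k)/K$, step $k$ uses at most $1+5\|z_{k+1}-z_k\|^2/(Kr)^2$ local problems.

Sum over $k$, and restart $\tilde O(1)$ times to compute $x^\star$. A final local problem on a singleton gives $v$, which depends on $\beta$ with a moderate Lipschitz constant. ∎

Fix a local problem. Let $H$ be $\frac{\nu_t}{2D^2}\|\beta\|^2+\frac\Lambda2\|\beta-c\|^2$ plus the indicator of $\mathcal C$. Intersect each $\mathcal U_i$ with the ball of radius $n^{1/p}$, which leaves $\mathcal U$ unchanged. For a multiplier $\lambda\ge0$, let $\chi_i(v)$ be $\lambda\|v\|^p$ plus the indicator of $\mathcal U_i$. When $p=\infty$, omit the term with $\lambda$. Define

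$$
\mathcal L_\nu(\beta,v)=H(\beta)+\frac1n\sum_i[F_i(\beta,v_i)-\chi_i(v_i)]-\nu\psi(v).
$$

We will follow its unique saddle point as $\nu$ decreases to $\nu_t$.

**Lemma B.3.** *Let $\nu_t\le\nu\le\nu'\le(1+1/q)\nu$. The saddle points $(\beta^\star,v^\star)$ of $\mathcal L_\nu$ and $(\beta',v')$ of $\mathcal L_{\nu'}$ satisfy:*

*(a) $\psi(v')\le\psi(v^\star)\le8\psi(v')$;*

*(b) $\|v_i^\star\|\le\max\{\rho,6\|v_i'\|\}$ for all $i$;*

*(c) $\mathcal L_\nu(\beta',v^\star)-\mathcal L_\nu(\beta^\star,v^\star)\le\nu\psi(v^\star)/q$.*

*Proof.* Let $h$ be concave and let $N$ be a norm with $N^s$ differentiable. Suppose $u$ maximizes $h-\nu N^s$ and $u'$ maximizes $h-\nu'N^s$. Monotonicity and the dual norm inequality give

$$
\begin{aligned}
0&\ge\langle\nu\nabla N^s(u)-\nu'\nabla N^s(u'),u-u'\rangle\\
&\ge s\big(\nu N(u)^{s-1}-\nu'N(u')^{s-1}\big)\big(N(u)-N(u')\big).
\end{aligned}
$$

Hence

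$$
N(u')\le N(u)\le(\nu'/\nu)^qN(u')\le eN(u').\tag{5}
$$

Taking $h=\min_\beta\mathcal L_0(\beta,\cdot)$ and $N=\psi^{1/s}$ proves (a).

For (b), let $u$ maximize $F_i(\beta',\cdot)-\chi_i-\nu\varphi$. By (5), $\|u\|\le e\|v_i'\|$. The optimality conditions for $u$ and $v_i^\star$ give

$$
\nu\langle\nabla\varphi(v_i^\star)-\nabla\varphi(u),v_i^\star-u\rangle\le2r\tau\|v_i^\star-u\|.
$$

If $\|v_i^\star\|>\max\{\rho,\|u\|\}$, then (3) and (4) imply

$$
\|v_i^\star-u\|\le\tfrac12\rho^{s-1}\|v_i^\star\|^{2-s}\le\tfrac12\|v_i^\star\|.
$$

So $\|v_i^\star\|\le2\|u\|\le6\|v_i'\|$.

For (c), observe that

$$
\mathcal L_{\nu'}(\beta',v^\star)\le\mathcal L_{\nu'}(\beta^\star,v')\le\mathcal L_\nu(\beta^\star,v')\le\mathcal L_\nu(\beta^\star,v^\star),
$$

and add $(\nu'-\nu)\psi(v^\star)$ to both ends. ∎

For $\nu\ge\nu_t$ and a cap $\rho_i\ge1$, define

$$
G_i(\beta)=\max_{\|v\|\le\rho_i}\{F_i(\beta,v)-\chi_i(v)-\nu\varphi(v)\},\qquad\beta\in\mathbb R^d,
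$$

and let $v_i(\beta)$ be the maximizer.

**Lemma B.4.**

*(a) $G_i$ is convex and $L_i$-smooth, where $L_i=1+2q\rho_i^{2-s}/b$.*

*(b) For all $x,\beta$, we have $\varphi(v_i(x))\le4\varphi(v_i(\beta))+\frac{4q}\nu\langle\nabla G_i(x)-\nabla G_i(\beta),x-\beta\rangle$.*

*(c) For $0\le\eta\le1$ and $z$ of moderate norm, $x=\operatorname{prox}_{\eta G_i}(z)$ and $v_i(x)$ can be computed with $\tilde O(\sqrt{1+\|v_i(x)\|})$ queries.*

*Proof.* By (3), $v_i(\cdot)$ is $(q\tau\rho_i^{2-s}/\nu)$-Lipschitz. Since $\nabla G_i(\beta)=\nabla_\beta F_i(\beta,v_i(\beta))$, (a) follows from (4).

Monotonicity of $(\nabla_\beta F_i,-\nabla_vF_i)$ and the optimality conditions for $v_i(\cdot)$ give

$$
\langle\nabla G_i(x)-\nabla G_i(\beta),x-\beta\rangle\ge\nu\langle\nabla\varphi(v_i(x))-\nabla\varphi(v_i(\beta)),v_i(x)-v_i(\beta)\rangle .
$$

If $\|v_i(x)\|>2\|v_i(\beta)\|$, the right side is at least $\nu\varphi(v_i(x))/(4q)$ by (3). Otherwise $\varphi(v_i(x))\le4\varphi(v_i(\beta))$. This proves (b).

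For (c), let $J(v)=\min_y\{F_i(y,v)+\|y-z\|^2/(2\eta)\}$, with $y=z$ if $\eta=0$. This minimization has condition number at most $2$, and its solution $y(v)$ is $\tau$-Lipschitz. Thus $J$ is concave and $2\tau^2$-smooth, and gradient descent computes $\nabla J$ with $\tilde O(1)$ queries. By the minimax theorem, $v_i(x)$ maximizes $J-\chi_i-\nu\varphi$ under the cap, and $x=y(v_i(x))$.

Add a trial constraint $\|v\|\le\sigma$ with $\sigma\ge1$. By (3), $\nu\varphi$ is $(\nu\sigma^{s-2}/q)$-strongly convex there. Move this quadratic into the smooth part. By (4), the resulting composite problem has condition number at most $1+4q\sigma$.

We apply Proposition 4 of Schmidt et al. (2011). If the smooth part is $L'$-smooth and $\mu'$-strongly convex, the initial error is $\Delta_0$, and gradient errors are at most $\zeta$, then $k$ accelerated proximal gradient steps leave error

$$
O\big((1-\sqrt{\mu'/L'})^k\Delta_0+L'\zeta^2/\mu'^2\big).
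$$

So a trial costs $\tilde O(\sqrt\sigma)$ queries.

Try $\sigma=1,2,4,\dots$ until the computed maximizer has norm at most $\sigma/2$. This certifies that the trial constraint is inactive, and it happens by the time $\sigma\ge2\|v_i(x)\|+1$. Summing the costs proves (c). ∎

The cost in (c) depends on the actual response and not on the cap. The next lemma relies on this, because $\rho$ may be polynomially large.

**Lemma B.5.** *In the setting of Lemma B.3, suppose $(\beta',v')$ has been computed and $\psi(v')\le5$. Then $(\beta^\star,v^\star)$ can be computed with $\tilde O(n)$ queries.*

*Proof.* Choose caps with $\rho+6\|v_i'\|\le\rho_i\le2\rho+6\|v_i'\|$. By Lemma B.3, $\psi(v^\star)\le40$ and $v_i(\beta^\star)=v_i^\star$. Hence $\beta^\star$ minimizes $H+\frac1n\sum_iG_i$. Put $u_i^\star=\nabla G_i(\beta^\star)$.

Let $S=\frac1n\sum_i\sqrt{L_i}$ and $L_0=1+2q\rho^{2-s}/b$. Since $1\le(\rho_i/\rho)^{2-s}\le2+6\|v_i'\|$ and $\frac1n\sum_i\|v_i'\|\le5$, we have

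$$
L_0\le S^2\le\frac1n\sum_iL_i\le32L_0\le64qn\Lambda.\tag{6}
$$

Set $\pi_i=\sqrt{L_i}/(nS)$, $\eta=S^{-2}$ and $\eta_i=1/(S\sqrt{L_i})\le1$. Then $\pi_i\eta_i=\eta/n$.

**One step.** Given a state $(\beta,u_1,\dots,u_n)$ with $\bar u=\frac1n\sum_iu_i$, define

$$
z=\operatorname{prox}_{\eta H}(\beta-\eta\bar u),\qquad x_i=\operatorname{prox}_{\eta_iG_i}(z+\eta_iu_i),\qquad u_i^+=u_i+\frac{z-x_i}{\eta_i}=\nabla G_i(x_i).
$$

Draw one $i\sim\pi$, compute only this $x_i$, and replace $(\beta,u_i)$ by $(x_i,u_i^+)$.

Let a tilde denote subtraction of $\beta^\star$ from a primal point, or of $u_i^\star$ from a gradient. Since $H$ is $\Lambda$-strongly convex and $-\frac1n\sum_iu_i^\star\in\partial H(\beta^\star)$,

$$
\|\tilde\beta\|^2\ge(1+2\eta\Lambda)\|\tilde z\|^2+\frac{2\eta}n\sum_i\langle\tilde z,\tilde u_i\rangle .
$$

Squaring $\tilde x_i+\eta_i\tilde u_i^+=\tilde z+\eta_i\tilde u_i$ gives

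$$
\|\tilde x_i\|^2+\eta_i^2\big(\|\tilde u_i^+\|^2-\|\tilde u_i\|^2\big)=\|\tilde z\|^2+2\eta_i\langle\tilde z,\tilde u_i\rangle-2\eta_i\langle\tilde x_i,\tilde u_i^+\rangle .
$$

Average this over $i\sim\pi$, combine it with the previous inequality, and divide by $\eta n$. We obtain

$$
\mathbb E\mathcal V^+\le\mathcal V-\frac2n\mathcal D,\tag{7}
$$

where $\mathcal V^+$ is the value of $\mathcal V$ after the step and

$$
\mathcal V=\frac{S^2}n\|\tilde\beta\|^2+\frac1n\sum_i\frac{\|\tilde u_i\|^2}{L_i},\qquad
\mathcal D=\Lambda\|\tilde z\|^2+\frac1n\sum_i\langle\tilde x_i,\tilde u_i^+\rangle .
$$

**One round.** Let $N=\lceil200qn\rceil$. By Young's inequality, an inexact step satisfies (7) with its right side multiplied by $1+1/N$, plus a negligible term. So $N$ steps from a state of value $\mathcal V_0$ would satisfy

$$
\sum_{j=1}^N\mathbb E\mathcal D_j\le\frac{en}2\mathcal V_0+\text{negligible}.\tag{8}
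$$

A round picks $j$ uniformly from $[N]$ and performs $j-1$ steps. At step $j$ it computes all the $u_i^+$ and restarts from $(z,u_1^+,\dots,u_n^+)$. By (6) and cocoercivity of $\nabla G_i$, this state has value at most $64q\mathcal D_j$. By (8), a round halves $\mathbb E\mathcal V$ up to a negligible term. Hence $\tilde O(1)$ rounds compute $\beta^\star$.

**Cost of a round.** At a given step let $\hat v_i=v_i(x_i)$ for all $i$. Lemma B.4(b) gives

$$
\psi(\hat v)\le160+4q\mathcal D/\nu .
$$

By Lemma B.4(c) and (6), the expected cost of the step is $\tilde O(1)$ times

$$
\sum_i\pi_i\sqrt{1+\|\hat v_i\|}\le\frac1{2n}\sum_i\big((n\pi_i)^2+1+\|\hat v_i\|\big)\le17+\psi(\hat v).
$$

Likewise, computing all the $u_i^+$ costs $\tilde O(n(1+\psi(\hat v)))$. By (8), a round has expected cost $\tilde O(n(1+\mathcal V_0/\nu))$.

**Initialization.** Start from $\beta=\beta'$ and $u_i=\nabla_\beta F_i(\beta',0)$. The point $\beta^\star$ minimizes $\mathcal L_\nu(\cdot,v^\star)$, and each $F_i(\cdot,v_i^\star)$ is convex and $1$-smooth. Lemma B.3(c) therefore gives

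$$
\frac\Lambda2\|\beta'-\beta^\star\|^2+\frac1{2n}\sum_i\|\nabla_\beta F_i(\beta',v_i^\star)-u_i^\star\|^2\le\frac{40\nu}q .
$$

Also, by (4) and $\|v_i^\star\|\le\rho_i$,

$$
\frac{\|u_i-\nabla_\beta F_i(\beta',v_i^\star)\|^2}{L_i}\le\frac{\tau^2\|v_i^\star\|^2}{L_i}\le\frac\nu q\varphi(v_i^\star).
$$

Together with (6), these bounds show $\mathcal V_0=O(\nu)$. All rounds together thus have expected cost $\tilde O(n)$.

Abandon an attempt if it exceeds four times this bound, or if its state leaves a sufficiently large moderate ball. By Markov's inequality, each attempt finishes with probability at least $1/2$, so $\tilde O(1)$ attempts suffice. Finally, Lemma B.4(c) with $\eta=0$ computes $v^\star$ at cost $\tilde O(\sum_i\sqrt{1+\|v_i^\star\|})=\tilde O(n)$. ∎

**Lemma B.6.** *The solution of a local problem can be computed with $\tilde O(n)$ queries.*

*Proof.* **A fixed multiplier.** Let $(\beta_\lambda,v_\lambda)$ be the saddle point of $\mathcal L_{\nu_t}$ for the multiplier $\lambda$. Begin with a moderate $\nu\ge\nu_t$ that exceeds $\|\nabla_vF_i(\beta,0)\|$ for all $i$ and all $\beta\in\mathcal B$. Comparison with $v=0$ shows that every block of the saddle point of $\mathcal L_\nu$ has norm at most $1$.

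The proof of Lemma B.5 then applies with $v'=0$ and any $\beta'\in\mathcal C$. Indeed, $\mathcal V_0$ has a moderate bound independent of $\nu$, so we may also require $\nu\ge\mathcal V_0$.

Decrease $\nu$ to $\nu_t$ by factors of at most $1+1/q$, applying Lemma B.5 at each of these $\tilde O(1)$ stages. If the computed value of $\psi$ ever exceeds $4$, stop. By Lemma B.3(a), $\psi(v_\lambda)>3$ in that case, so $v_\lambda\notin\mathcal U$. Thus $\tilde O(n)$ queries either compute $(\beta_\lambda,v_\lambda)$ or certify that $v_\lambda$ violates the budget. For $p=\infty$ there is no multiplier or violation, and we are done.

**Finding the multiplier.** Let $\omega(v)=\frac1n\sum_i\|v_i\|^p$. The point $v_\lambda$ maximizes $\Gamma-\lambda\omega$ on $\prod_i\mathcal U_i$, where $\Gamma$ is $\min_\beta\mathcal L_{\nu_t}$ taken at $\lambda=0$. By (3), $\Gamma$ is $\sigma$-strongly concave with $\sigma=\nu_t/(qn^2)$.

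Since $0$ is strictly feasible for $\omega\le1$, there is an optimal multiplier $\lambda^\star\le\max\Gamma-\Gamma(0)$, and this bound is moderate. Strong concavity and complementary slackness give

$$
\begin{aligned}
\sigma\|v_\lambda-v_{\lambda^\star}\|^2&\le(\lambda-\lambda^\star)\big(\omega(v_{\lambda^\star})-\omega(v_\lambda)\big)\\
&\le(\lambda-\lambda^\star)\big(1-\omega(v_\lambda)\big).
\end{aligned}\tag{9}
$$

So $\omega(v_\lambda)>1$ implies $\lambda\le\lambda^\star$, and $\omega(v_\lambda)<1$ implies $\lambda\ge\lambda^\star$.

Bisect on $\lambda$. Stop if the computed $\omega(v_\lambda)$ is negligibly close to $1$. Otherwise continue until the interval is negligible and take its upper endpoint, where the budget holds. In either case, (9) shows that we have computed $v_{\lambda^\star}$. We have also computed $\beta_{\lambda^\star}$, because the minimizing $\beta$ is a Lipschitz function of $v$. Projecting $v$ onto $\mathcal U$ restores exact feasibility. ∎

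### B.2 Proof of Theorem 4.3

An initial $n$ queries determine $\Xi$. Choose

$$
\rho=\max\Big\{1,\Big(\frac{n^3}{E^2}\Big)^{1/(s+2)}\Big\},\qquad P=\frac{E\rho^{1-s/2}}{\sqrt n},\qquad K=2+\frac{12D}{\sqrt{n\epsilon}}+\frac{32P}T .
$$

Since $b\ge\epsilon T^2/8$,

$$
\frac{32\Lambda_0}\mu\le\frac{128D^2}{n\epsilon}+\frac{1024P^2}{T^2}\le K^2,\qquad Kr\ge\frac{P\epsilon\rho^{s-1}}q .
$$

By Lemmas B.1 and B.2, the total number of local problems is

$$
\tilde O\Big(TK+\frac{D^2}{(Kr)^2}\Big)=\tilde O\Big(TK+\frac{E^2\rho^{2-2s}}{P^2}\Big)=\tilde O(TK).
$$

The last step uses $E^2\rho^{2-2s}/P^3=n^{3/2}E^{-1}\rho^{-(s+2)/2}\le1$ and $P\le TK$.

By Lemma B.6, each local problem costs $\tilde O(n)$ queries. Since $T=O(1+\epsilon^{-1/2})$, the total is

$$
\tilde O\Big(n+\frac n{\sqrt\epsilon}+\frac{\sqrt nD}{\sqrt\epsilon}+\sqrt nE+nP\Big).
$$

Finally, $s\ge\bar p$ gives

$$
nP=\sqrt nE\,\max\{1,n^{3/2}/E\}^{\frac{2-s}{2+s}}\le\sqrt nE+n^{\frac{4-\bar p}{2+\bar p}}E^{\frac{2\bar p}{2+\bar p}} .
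$$

Lemma B.1 gives the required gap. ∎

## C Postponed Proofs in Subsection 4.3

Rescale so that $\delta=1$ and $L=6$. Take $\mathcal B=\{\|\beta\|\le D\}$, $\mathcal X=\mathbb R^m$ and $(\hat x_i,\hat y_i)=(0,i)$. The functions $f_i=\ell(\cdot\,;\cdot,i)$ can then be chosen freely. It suffices to prove a lower bound for each term of (1) separately.

### C.1 Technical Lemmas

We first need a bilinear function that is invisible near the origin.

**Lemma C.1.** *For every $\gamma>0$ there is a $4$-smooth convex-concave function $g_\gamma:\mathbb R^2\to\mathbb R$ that vanishes on $[-\gamma,\gamma]^2$ and satisfies*

$$
|g_\gamma(x,y)-xy|\le\tfrac94\gamma^2+\tfrac32\gamma(|x|+|y|).
$$

*Proof.* Let $\sigma(x)=\int_0^x\min\{1,(2-|u|)_+\}\,du$. Let $\theta$ be the $C^1$ function that vanishes on $[-1,1]$ and has $\theta''=\frac32\mathbf 1_{\{1<|x|<2\}}$. Then $|\sigma|\le\frac32$, $\frac32|\sigma''|=\theta''$ almost everywhere, and $0\le\theta(x)\le\frac32|x|$. Put

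$$
g(x,y)=xy-\sigma(x)\sigma(y)+\theta(x)-\theta(y).
$$

This function vanishes on $[-1,1]^2$. Almost everywhere, $g_{xx}\in[0,3]$, $g_{yy}\in[-3,0]$ and $g_{xy}\in[0,1]$. Take $g_\gamma(x,y)=\gamma^2g(x/\gamma,y/\gamma)$. ∎

We also use the convex, $2$-smooth function $Q_\gamma(x)=(|x|-\gamma)_+^2$.

A *coordinate* is the inner product of $\beta$ or $w$ with a member of a uniformly random orthonormal family. The families in $\mathbb R^d$ and $\mathbb R^m$ are independent.

A *chain* consists of disjoint blocks of coordinates $Z_1,\dots,Z_k$ and functions $h_1,\dots,h_k$, called *links*. Link $j$ depends only on $Z_{j-1}\cup Z_j$, where $Z_0=\emptyset$. For $j\ge2$, it vanishes when these coordinates all have absolute value at most $\gamma$. Different chains use different coordinates. Every link has an owner in $[n]$, and $f_i$ is the sum of the links owned by $i$.

In the *ideal run* of an algorithm, each chain has a progress counter, initially $0$. At progress $j$, a query to the owner of link $j+1$ raises the counter to $j+1$ and reveals $Z_{j+1}$. The oracle answers using only links whose index is at most the updated counter. The next lemma is the random rotation argument of Woodworth and Srebro (2016).

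**Lemma C.2.** *Fix the chains, $\gamma$ and a query budget. If $d,m$ are large enough, then with probability at least $7/8$ the real and ideal runs coincide, and all unrevealed coordinates of the output have absolute value less than $\gamma$.*

*Proof.* In the ideal run, the random seed, the owners and the revealed directions determine the next query. Conditionally on them, each unrevealed direction is uniform on the unit sphere orthogonal to the revealed directions in its space. Queries and outputs have norms bounded independently of $d,m$. So each of their unrevealed coordinates has second moment tending to zero with the dimension. By Markov's inequality and a union bound, all are smaller than $\gamma$ with probability at least $7/8$.

On this event, at a query made at progress $j$, every link of index at least $j+2$ vanishes near the query point. Link $j+1$ is included in the ideal answer whenever the queried sample owns it. The two oracles therefore agree at every step. ∎

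### C.2 Proof of Theorem 4.6

In each construction we show an error of at least $2\epsilon-o(1)$, where $o(1)$ refers to $\gamma\to0$ and is uniform on $\mathcal B\times\mathcal U$. We first fix $\gamma$ small and then take $d,m$ large. The algorithm fails with probability at least $5/8$ on the random instance, and hence on some fixed instance.

If a chain length $k$ below equals zero, the corresponding term of (1) is $O(n)$ and is covered by Case 2. Subscripts $j$ denote the coordinates of one chain. The linear maps that feed the links have norm at most $1$, so every $f_i$ is convex-concave and $6$-smooth.

**Case 1: the last term, for $p\le2$.** Use a single chain, and draw the owners of its links independently and uniformly from $[n]$. Let

$$
k=\Big\lfloor\Big(\frac{Dn^{1/p-1}}{4\epsilon}\Big)^{2p/(2+p)}\Big\rfloor,\qquad Z_j=\{\beta_j,w_j\},
$$

and

$$
h_j=g_\gamma\Big(\frac{\beta_{j-1}-\beta_j}2,\,w_j\Big),\tag{10}
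$$

where $\beta_0$ is the constant $a=D/\sqrt k$.

In the ideal run, the answers do not depend on the owner of the next link until that owner is queried. So each link is found within $n/8$ queries of its predecessor with probability at most $1/8$. Finishing within $nk/16$ queries requires this for at least half the links, which has probability at most $1/4$ by Markov's inequality. With Lemma C.2, the output of an algorithm making at most $nk/16$ queries satisfies $|\hat\beta_k|<\gamma$ with probability at least $5/8$.

The feasible model $\beta_1=\dots=\beta_k=a$ has robust risk at most $o(1)$. Against $\hat\beta$, let the owner of each link $j$ use $w_j=(n/k)^{1/p}$, with all other coordinates zero. If sample $i$ owns $k_i$ links, the budget used is $k^{-1}\sum_ik_i^{p/2}\le1$, because $p\le2$. The sum of the links telescopes, giving

$$
R(\hat\beta)\ge\frac a{2n}\Big(\frac nk\Big)^{1/p}-o(1)\ge2\epsilon-o(1).
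$$

Thus $\Omega(nk)$ queries are necessary, which is the last term of (1). For $p>2$, the last term equals the fourth.

In the remaining cases, each sample owns an entire chain. If the chains have $k$ links and at most $nk/2$ queries are made, at least half of them are unfinished. On those chains, the last block of the output is smaller than $\gamma$.

**Case 2: the term $n$.** Use the single link $h_1=-(8\sqrt n\epsilon/D)\beta_1$. The optimal value is $-8\epsilon$. By Cauchy–Schwarz, the output has value at least $-8\epsilon/\sqrt2-o(1)$.

**Case 3: the second term.** As in Woodworth and Srebro (2016), use $h_j=Q_\gamma((\beta_{j-1}-\beta_j)/2)$, with $\beta_0=a=D/\sqrt{nk}$ and $k=\lfloor D/(4\sqrt{n\epsilon})\rfloor$. The optimal value is $0$. An unfinished chain has value at least $a^2/(4k)-o(1)$. So the excess risk is at least $D^2/(8nk^2)-o(1)\ge2\epsilon-o(1)$.

**Case 4: the fourth term.** Use the links (10), with $\beta_0=a=D/\sqrt{nk}$ and $k=\lfloor D/(8\sqrt n\epsilon)\rfloor$. The optimal value is at most $o(1)$. Let the adversary use $w_j=1/\sqrt k$ on unfinished chains and $w=0$ on the others. This is feasible for every $p$, and gives

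$$
R(\hat\beta)\ge\frac a{4\sqrt k}-o(1)\ge2\epsilon-o(1).
$$

**Case 5: the third term.** Let $k=\lfloor(32\epsilon)^{-1/2}\rfloor$ and $a=1/\sqrt{2k}$. Write $w_0'=a$, $w_j'=w_j$ for $1\le j<k$, and $w_k'=w_k/\sqrt k$. Use $Z_j=\{w_j\}$ and

$$
h_j=-Q_\gamma\big((w'_{j-1}-w'_j)/2\big).
$$

The choice $w'_j\equiv a$ has $\|w\|\le1$ and attains the maximum value $0$. By Cauchy–Schwarz,

$$
\sum_{j\le k}h_j\le-\frac{(a-w_k/\sqrt k)^2}{4k}+o(1)\le-\frac1{8k^2}+\frac{w_k}{2\sqrt2\,k^2}+o(1).\tag{11}
$$

The output has $|\hat w_k|<\gamma$ on at least half the chains. Its duality gap is therefore at least $1/(16k^2)-o(1)\ge2\epsilon-o(1)$. This completes part (a).

Cases 1–4 already bound the excess risk of the model. For part (b), append to each chain of Case 5 the block $Z_{k+1}=\{\beta_1\}$ and the link $h_{k+1}=g_\gamma(\beta_1,w_k)$.

By (11), setting $\beta_1=-1/(2\sqrt2\,k^2)$ on every chain gives robust risk at most $-1/(8k^2)+o(1)$. Since $k^{-2}\le128\epsilon$, this model has norm at most $46\sqrt n\,\epsilon$. That is at most $D$ under the hypothesis of (b), so the model is feasible.

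Against the output, the adversary uses $w_j'\equiv a$ on unfinished chains and earns at least $-o(1)$ on each. On finished chains it uses $w_j'=a(1-j/k)$ and earns at least $-1/(8k^2)-o(1)$. All these displacements have norm at most $1$. The excess risk is again at least $1/(16k^2)-o(1)\ge2\epsilon-o(1)$. ∎
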